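\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\BB{\mathbb B}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\EE{\mathbb E}

\begin{document}
\title{The optimal dependence on the dimension in approximation by shallow kernel networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mhaskar and Mao proved that functions $x\mapsto\int_{\SS^q}(1-x\cdot y)^\gamma d\tau(y)$ are approximated uniformly by networks with $N$ neurons at the rate $N^{-1/2-2\gamma/q}\sqrt{\log N}$, with a constant that grows polynomially with the dimension. We determine how far the rate and the constant can be improved. For $N\ge2^q$, the worst case error has the exact order $q^{-\gamma}N^{-1-2\gamma/q}$, up to factors depending on $\gamma$ alone. Thus the optimal constant decreases with the dimension. The lower bound allows arbitrary centers and arbitrary coefficients. It rests on a Bernstein inequality that needs no separation of the centers. For networks with bounded coefficient sums we find the exact order for all $N$ and $q$, both for this kernel and for the Laplace kernel on the unit ball.
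\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An error bound for a neural network says little in high dimensions until one knows how its constant depends on the dimension. This is especially so for rates of the form $N^{-s-a/q}$, where $N$ counts neurons and $q$ is the dimension. The factor $N^{-a/q}$ begins to help only when $N$ is exponentially large in $q$, and even a constant of size $q^2$ cancels it until $N=q^{2q/a}$. The quantity of interest to us is the following.

\begin{definition}
Let $\XX,\YY$ be compact metric spaces and let $G:\XX\times\YY\to\RR$ be continuous. For a signed measure $\mu$ on $\YY$, write $G\mu(x)=\int G(x,y)d\mu(y)$. If $\nu$ is supported on at most $N$ points, we call $\nu$ \textbf{$N$-atomic}, and $G\nu$ a \textbf{$G$-network with $N$ neurons}. For $1\le B\le\infty$, put
$$
E_N(G;B)=\sup_{\|\tau\|_{TV}\le1}\ \inf\bigl\{\|G\tau-G\nu\|_\XX:\ \nu\text{ is $N$-atomic},\ \|\nu\|_{TV}\le B\bigr\},
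$$
where $\|\cdot\|_\XX$ is the uniform norm. The value $B=\infty$ leaves the coefficients unrestricted.
\end{definition}

Mhaskar and Mao \cite{MM} proved upper bounds of this type that are \emph{tractable}, meaning that their constants are polynomial in the dimension. For the zonal kernel $G(x,y)=(1-x\cdot y)^\gamma$ on $\SS^Q\times\SS^q$, where $Q\ge q$ and $\gamma>0$ is not an integer, their estimate \cite[Theorem 5.3]{MM} has the form
$$
\mathrm{poly}(q,Q)\,N^{-1/2-2\gamma/q}\sqrt{1+\log N}.
$$
For the Laplace kernel on the unit ball they obtain the same with $\gamma=1/2$ \cite[Theorem 5.4]{MM}.

This paper finds the best possible form of these estimates. For the zonal kernel we prove that
\begin{equation}\label{eq:headline}
c_\gamma\,q^{-\gamma}N^{-1-2\gamma/q}\le E_N(G;\infty)\le C_\gamma\,q^{-\gamma}N^{-1-2\gamma/q},\qquad Q\ge q\ge2,\quad N\ge2^q.
\end{equation}
We also find the exact order of $E_N(G;2)$ for all $N$ and $q$, for both kernels.

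The main difficulty is the lower bound in \eqref{eq:headline}. We may not lose even a factor $\log q$, although the centers may cluster and carry huge coefficients that cancel. The proof compares amounts of information. At the accuracy \eqref{eq:headline}, the kernel resolves the position of an atom of $\tau$ on a scale $\sqrt q$ times finer than the spacing of the atoms, so each atom carries about $q\log q$ bits. We prove that a neuron carries only $O(q\log q)$ bits, however large its coefficient is. In this comparison, polynomial losses in the auxiliary estimates become constant factors.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes the notation. The general theorems are stated in Section~\ref{sec:main} and applied to the two kernels in Section~\ref{sec:examples}. Section~\ref{sec:prelim} contains auxiliary lemmas, and the proofs occupy Sections~\ref{sec:pfmain} and \ref{sec:pfex}.

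\section{Related Works}\label{sec:related}

The estimates in \cite{MM} refine those of Mhaskar \cite{M}, whose constants are unspecified. Following Bourgain and Lindenstrauss \cite{BL}, both papers integrate a finite dimensional space exactly and gain $N^{-1/2}$ on the remainder. Our upper bound starts in the same way.

In a fixed dimension, the exponent $1+2\gamma/q$ is not new. It occurs in Wagner's work \cite{Wa} on sums of powers of distances, which concerns the uniform measure and equal weights. For $\gamma=1/2$ it corresponds to the coreset size $\tilde\Theta(\epsilon^{-q/(q+1)})$ found by Afshani and Schwiegelshohn \cite{AS} for the geometric median. Nonlinear approximation by translates of related kernels is studied by DeVore and Ron \cite{DR}. What is new in \eqref{eq:headline} is the exact dependence on $q$.

Bounds with an explicit dependence on $q$ come from coresets for kernel density estimates. For positive definite kernels such as the Laplace kernel, Phillips and Tai \cite{PT} obtain the error $O(\sqrt{q\log N}/N)$, and Bozzai and Rothvoss \cite{BR} remove the logarithm on bounded domains. There the centers are taken from the support of $\tau$. With free centers and signed coefficients, Theorem~\ref{thm:laplace} replaces $\sqrt q$ by $q^{-1/2}N^{-1/q}$ when $N\ge2^q$. A second factor $N^{-1/2}$ from a greedy choice of centers is familiar in kernel interpolation; see \cite{SWH} and the references there. Our rounding step is in the spirit of \cite{BF,LM}.

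The entropy lower bounds of Siegel and Xu \cite{SX} assume bounded coefficients and a fixed dimension. To dispense with coefficient bounds we use Warren's theorem \cite{W}, as Maiorov \cite{Ma} did for ridge functions, together with Dudley's random separation argument \cite{Du}. Lemma~\ref{lem:rank} is a version of the idea, due to Vyb\'iral \cite{V}, that the square of a positive definite kernel yields lower bounds for quadrature. Bernstein inequalities for networks on the sphere were proved by Mhaskar, Narcowich, Prestin and Ward \cite{MNPW} in terms of the minimal separation of the centers. Theorem~\ref{thm:bernstein} involves only their number.

\section{Set up}\label{sec:setup}

Throughout, $q\ge2$ and $\gamma>0$ is not an integer. Positive constants $c,C$ may change at each occurrence. Unless stated otherwise, they depend only on $\gamma$ and on the number $\Lambda$ in Definition~\ref{def:class}, and the same holds for the constants implied by $\asymp$. Note that any constant can be absorbed in a factor $q^C$.

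\subsection{The sphere}
We use the following standard facts; see, e.g., \cite{DX}. Let $\sigma$ be the uniform probability measure on $\SS^q\subset\RR^{q+1}$, and $\|\cdot\|_2$ the norm of $L^2(\sigma)$. The spherical harmonics of degree $\ell$ have an orthonormal basis $\{Y_{\ell,i}\}_{i=1}^{d_\ell}$, where
\begin{equation}\label{eq:dl}
d_\ell=\binom{\ell+q-1}{q-1}+\binom{\ell+q-2}{q-1},\qquad q^{-q}(\ell+1)^{q-1}\le d_\ell\le2(\ell+1)^{q-1}.
\end{equation}
The Laplace--Beltrami operator $\Delta$ acts on them as $-\ell(\ell+q-1)$. The harmonics of degree at most $L$ span $\Pi_L$, and $\dim\Pi_L\le2\binom{q+L}q$ for integer $L$. We have $\sum_iY_{\ell,i}(x)Y_{\ell,i}(y)=d_\ell P_\ell(x\cdot y)$, where the Gegenbauer polynomial $P_\ell$ satisfies $|P_\ell|\le P_\ell(1)=1$ and $|P_\ell'|\le P_\ell'(1)$ on $[-1,1]$, and
\begin{equation}\label{eq:der}
P_\ell^{(p)}(1)=\prod_{i=0}^{p-1}\frac{(\ell-i)(\ell+q-1+i)}{q+2i};\qquad\text{in particular,}\quad \ell^2/q\le P_\ell'(1)\le\ell^2 .
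\end{equation}
Each power $t^j$ is a convex combination of $P_0,\dots,P_j$.

\begin{definition}
For an integer $N\ge1$, let $k=k(N)$ be the least integer $k\ge1$ with $\binom{q+k}q\ge N$. Put
$$
\kappa(N)=\min(k,q),\qquad m(N)=k(1+k/q).
$$
\end{definition}

The number $\kappa(N)$ stays bounded while $N$ is at most a fixed power of $q$. It is of order $q$ when $N\ge2^q$, and $m(N)\asymp\kappa(N)N^{2/q}$ always (Lemma~\ref{lem:m}).

\subsection{Kernels}
Positive definite kernels are understood to be continuous and symmetric, and may be degenerate. Such a kernel has the form $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with a continuous map $\Phi$ into a Hilbert space. The energy of a signed measure is
\begin{equation}\label{eq:energy}
\|\mu\|_K^2=\iint K\,d\mu\,d\mu=\Bigl|\int\Phi\,d\mu\Bigr|^2\le\|\mu\|_{TV}\|K\mu\|_\YY .
\end{equation}

\begin{definition}
Let $W:\mathbb N\to(0,\infty)$ be nonincreasing. A positive definite kernel $K$ on $\YY$ has \textbf{tails $W$} if $K(y,y)\le W(1)$ and the following holds for each $n$. There are $f_1,\dots,f_n\in C(\YY)$ and a positive definite kernel $K_n$ with $K_n(y,y)\le W(n)$, such that $\|\mu\|_K\le\|\mu\|_{K_n}$ whenever $\mu$ annihilates $f_1,\dots,f_n$.
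\end{definition}

\begin{definition}\label{def:class}
Let $\beta_\ell=(\ell+1)^{-1-\gamma}(1+\ell/q)^{-\gamma}$. The \textbf{class $\mathcal K(\gamma,\Lambda)$} consists of the kernels $K(x,y)=\sum_\ell a_\ell P_\ell(x\cdot y)$ on $\SS^q\times\SS^q$ with $\Lambda^{-1}\beta_\ell\le a_\ell\le\Lambda\beta_\ell$ for all $\ell$.
\end{definition}

For these kernels,
\begin{equation}\label{eq:al}
c(\ell+1)^{-1-2\gamma}\le a_\ell\le Cq^\gamma(\ell+1)^{-1-2\gamma}.
\end{equation}

\subsection{Measures}
For a signed measure $\mu$ on $\SS^q$, let $\hat\mu_\ell=d_\ell^{-1/2}\bigl(\int Y_{\ell,i}d\mu\bigr)_i\in\RR^{d_\ell}$. If $K=\sum a_\ell P_\ell$, then
$$
\int K\mu\,d\lambda=\sum_\ell a_\ell\,\hat\mu_\ell\cdot\hat\lambda_\ell,\qquad \|K\mu\|_2^2=\sum_\ell a_\ell^2d_\ell^{-1}|\hat\mu_\ell|^2 .
$$
For $0<s\le1$, multiplication of the component of degree $\ell$ by $s^\ell$ is the Poisson operator. It is a contraction in the uniform norm and in total variation. Finally, let $R$ be the least even integer with $R\ge q+2\gamma$, and for $\rho\ge1$ put
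$$
|\mu|_\rho^2=\sum_\ell(1+\ell/\rho)^{-2R}d_\ell|\hat\mu_\ell|^2 .
$$

\section{Main Results}\label{sec:main}

In this section $\XX=\YY$. The upper bound holds on any compact metric space.

\begin{theorem}\label{thm:upper}
Let $K$ be a positive definite kernel with tails $W$, and suppose that $W(n)\le DW(2n)$ for all $n$. Then, with a constant $C_D$ depending only on $D$,
$$
E_N(K;1+\eta)\le C_D\frac{W(N)}{\eta N},\qquad N\ge1,\quad 0<\eta\le1.
$$
\end{theorem}

The next theorem is a Bernstein inequality. It controls the energy of a network at each scale by its uniform norm.

\begin{theorem}\label{thm:bernstein}
Let $K=\sum a_\ell P_\ell\in\mathcal K(\gamma,\Lambda)$. For every $n$-atomic signed measure $\mu$ on $\SS^q$ and every $L\ge1$,
$$
\sum_{\ell<L}a_\ell|\hat\mu_\ell|^2\le q^C\,n\,L^{2\gamma}\,\|K\mu\|_{\SS^q}^2 .
$$
\end{theorem}

Our principal result is part (b) of the following theorem.

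\begin{theorem}\label{thm:lower}
Let $K\in\mathcal K(\gamma,\Lambda)$ and $N\ge1$.
\begin{itemize}
\item[(a)] For $1\le B<\infty$, we have $E_N(K;B)\ge cB^{-1}m(N)^{-\gamma}N^{-1}$.
\item[(b)] There is a probability measure $\tau$ on $\SS^q$ such that every $N$-atomic signed measure $\nu$ satisfies
$$
\|K\tau-K\nu\|_{\SS^q}\ge c\,\frac{\log(\kappa(N)+1)}{\log(q+1)}\,m(N)^{-\gamma}N^{-1}.
$$
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

In this section $\kappa=\kappa(N)$.

\subsection{Approximation by zonal function networks}

\begin{theorem}\label{thm:zonal}
Let $Q\ge q$, $\XX=\SS^Q$, $\YY=\SS^q\subset\SS^Q$, and $G(x,y)=(1-x\cdot y)^\gamma$. For $N\ge1$ and $0<\eta\le1$,
\begin{align}
c\,\kappa^{-\gamma}N^{-1-2\gamma/q}&\le E_N(G;1+\eta)\le C\eta^{-1}\kappa^{-\gamma}N^{-1-2\gamma/q},\label{eq:zon1}\\
c\,\frac{\log(\kappa+1)}{\log(q+1)}\,\kappa^{-\gamma}N^{-1-2\gamma/q}&\le E_N(G;\infty)\le C\kappa^{-\gamma}N^{-1-2\gamma/q}.\label{eq:zon2}
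\end{align}
The constants depend only on $\gamma$. In particular, \eqref{eq:headline} holds.
\end{theorem}

\begin{remark}
Since $\kappa\ge1$, the bound $CN^{-1-2\gamma/q}$ holds for all $N$, with a constant independent of both dimensions. Extending the approximation from $\SS^q$ to $\SS^Q$ costs only a constant factor.
\end{remark}

\subsection{Approximation by Laplace networks on the unit ball}

\begin{theorem}\label{thm:laplace}
Let $\XX=\YY=\BB^q$ be the closed unit ball of $\RR^q$, and $G(x,y)=e^{-|x-y|}$. For $N\ge1$ and $0<\eta\le1$, with absolute constants,
$$
c\,\kappa^{-1/2}N^{-1-1/q}\le E_N(G;1+\eta)\le C\eta^{-1}\kappa^{-1/2}N^{-1-1/q}.
$$
\end{theorem}

\begin{remark}
The measures $\tau$ in our lower bounds are finitely supported probability measures. Replacing $\tau$ by a nearby measure with a smooth positive density changes $G\tau$ arbitrarily little. Hence the lower bounds also hold within the admissible measures of \cite{MM}.
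\end{remark}

\begin{remark}
Since $N\le(q+1)^{k(N)}$, the two sides of \eqref{eq:zon2} agree up to a factor depending on $\gamma$ and $a$ whenever $N\ge\exp(q^a)$, $a>0$. For smaller $N$ and unrestricted coefficients, a gap of at most $C\log q$ remains. On the ball, we do not treat unrestricted coefficients in the lower bound, or $\XX=\BB^Q$ with $Q>q$ in the upper bound.
\end{remark}

\section{Preliminaries for the Proofs}\label{sec:prelim}

\subsection{Degrees and coefficients}

\begin{lemma}\label{lem:m}
With absolute constants:
\begin{itemize}
\item[(a)] $m(N)\asymp\kappa(N)N^{2/q}$, and $\kappa(N)>q/40$ if $N\ge2^q$;
\item[(b)] $m(2N)\le m(qN)\le16m(N)$;
\item[(c)] $\int(x\cdot y)^jd\sigma(y)\le1/N$ for $x\in\SS^q$ and all even $j\ge Cm(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(1+(k-1)/q)^q\le\binom{q+k-1}q\le N\le\binom{q+k}q\le(e(1+k/q))^q$, so $N^{1/q}\asymp1+k/q$. Also $k\le\kappa(1+k/q)\le2k$. This proves the first claim. If $k\le q/40$, then
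\begin{equation}\label{eq:smallk}
N\le\bigl(e(1+q/k)\bigr)^k\le\bigl(1+q/(4k)\bigr)^{2k}\le e^{q/2}<2^q .
\end{equation}

(b) Doubling $k$ multiplies $\binom{q+k}q$ by $\prod_{i=1}^q\frac{2k+i}{k+i}\ge\frac{q+2}2$. Hence $k(qN)\le4k(N)$.

(c) The reciprocal of the integral is $Z_j=\prod_{i=0}^{j/2-1}(1+q/(2i+1))$. If $k\le q/40$, then $Z_{4k}\ge N$ by \eqref{eq:smallk}. Otherwise $qN^{2/q}\le Cm(N)$ by (a), and we use $Z_j^2\ge\prod_{i=1}^j(1+q/i)=\binom{q+j}q\ge(j/q)^q$.
\end{proof}

\begin{lemma}\label{lem:coef}
Write $(1-t)^\gamma=\sum b_\ell P_\ell(t)$. Then $|b_\ell|\asymp\beta_\ell$, and $b_\ell$ has the sign of $(-\gamma)_\ell=\prod_{i=0}^{\ell-1}(i-\gamma)$. Further, for an integer $j>\gamma$ let
\begin{equation}\label{eq:sharp}
K_j^\sharp(t)=\frac1j\sum_{u=2j}^{3j-1}t^{2u}=\sum_\ell e_\ell P_\ell(t).
\end{equation}
Then $0\le e_\ell\le Cj^\gamma\beta_\ell$.
\end{lemma}

\begin{proof}
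Rodrigues' formula and the beta integral give the classical expression
$$
b_\ell=2^\gamma\,\frac{\Gamma(q/2+\gamma)}{\Gamma(q/2)}\cdot\frac{(-\gamma)_\ell}{\ell!}\cdot\frac{(2\ell+q-1)\Gamma(\ell+q-1)}{\Gamma(\ell+q+\gamma)}.
$$
The moduli of the three fractions are of order $q^\gamma$, $(\ell+1)^{-1-\gamma}$ and $(\ell+q)^{-\gamma}$.

For $i>\gamma$, the Taylor coefficients $(-\gamma)_i/i!$ of $(1-t)^\gamma$ have a common sign and modulus $\asymp i^{-1-\gamma}$. If $\ell>\gamma$, only these powers contribute to $b_\ell$, each with a nonnegative weight. Hence $|b_\ell|\ge cj^{-\gamma}e_\ell$. If $\ell<\gamma$, then $e_\ell\le1\le C\beta_\ell$.
\end{proof}

\subsection{A rank inequality}

\begin{lemma}\label{lem:rank}
Let $K_0$ be a positive definite kernel on $\YY$, and let $z_1,\dots,z_{4N}\in\YY$ satisfy $K_0(z_i,z_i)=1$ and $\sum_{i\ne i'}K_0(z_i,z_{i'})^2\le4N$. Put $\tau=\frac1{4N}\sum\delta_{z_i}$. Then $\|\tau-\nu\|^2_{K_0^2}\ge1/(36N)$ for every $N$-atomic signed measure $\nu$.
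\end{lemma}

\begin{proof}
Write $K_0(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $\Sigma_\mu=\int\Phi\otimes\Phi\,d\mu$. Then $\|\mu\|_{K_0^2}$ is the Hilbert--Schmidt norm of $\Sigma_\mu$. The positive operator $\Sigma_\tau$ has trace $1$, rank at most $4N$, and squared Hilbert--Schmidt norm at most $1/(2N)$. Its $N$ largest eigenvalues therefore sum to at most $2^{-1/2}$. The squares of the others sum to at least $(1-2^{-1/2})^2/(3N)\ge1/(36N)$. Since $\Sigma_\nu$ has rank at most $N$, the Eckart--Young theorem gives the claim.
\end{proof}

\subsection{Counting networks}

Warren's theorem \cite[Theorem 3]{W} states that $h\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(4edh/v)^v$ sign vectors in $\{-1,1\}^h$. We need a degree $d$ that is independent of $N$. For this purpose we first replace spherical polynomials by splines. In this subsection the constants may also depend on $A$.

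\begin{lemma}\label{lem:spline}
Let $A,\rho\ge1$ and $L=q^A\rho$. There are a grid of closed cubes in $\RR^{q+1}$ and a linear map $S:\Pi_L\to C(\RR^{q+1})$ with the following properties. At most $q^{Cq}\rho^q$ cubes meet $\SS^q$. On each cube, $SP$ is a polynomial of degree at most $q^C$. For every signed measure $\mu$ on $\SS^q$,
$$
\Bigl|\int(P-SP)\,d\mu\Bigr|\le q^{-Aq}\|P\|_2\,|\mu|_\rho,\qquad P\in\Pi_L .
$$
\end{lemma}

\begin{proof}
Put $n=q+1$. Let $u$ be the harmonic polynomial extending $P$, and let $U(y)$ be the supremum of $|u|$ on the ball of radius $1/L$ about $y$. By the mean value property, $U(y)^2$ is at most $2^n$ times the mean of $u^2$ on the ball of radius $2/L$ about $y$. The mean of $u^2$ on the sphere $|x|=s\le1+2/L$ is at most $(1+2/L)^{2L}\|P\|_2^2$. Averaging over $y\in\SS^q$, we obtain $\|U\|_2^2\le2^ne^4\|P\|_2^2$.

Take the grid $\xi\mathbb Z^n$ with $\xi=(4en^2(R+2)L)^{-1}$. Let $\chi_z$, $z\in\xi\mathbb Z^n$, be the tensor product cardinal B-splines of degree $R+1$ in each variable, with supports $z+[0,(R+2)\xi]^n$. They are of class $C^R$ and sum to $1$. The derivative of a B-spline is a difference of two B-splines of lower degree, so $\sum_z|\partial^\alpha\chi_z|\le(2/\xi)^{|\alpha|}$ for $|\alpha|\le R$. For an integer $J>R$, define
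$$
SP=\sum_z\chi_z\,T_zu,
$$
where $T_zu$ is the Taylor polynomial of $u$ at $z$ of degree $J-1$.

If $y\in\SS^q$ lies in the support of $\chi_z$, then $|y-z|_1\le(4enL)^{-1}$. On the segment from $z$ to $y$, the interior estimate for harmonic functions \cite[Theorem 2.10]{GT} bounds all derivatives of $u$ of order $J$ by $(2nLJ)^JU(y)$. Using $J^i/i!\le e^J$, we get for $|\alpha|\le R$
$$
|\partial^\alpha(u-T_zu)(y)|\le\frac{(4enL)^{|\alpha|-J}}{(J-|\alpha|)!}(2nLJ)^JU(y)\le(4enLJ)^{|\alpha|}2^{-J}U(y).
$$
By Leibniz' rule, $\phi=u-SP$ satisfies $|\partial^\alpha\phi(y)|\le(q^CLJ)^{|\alpha|}2^{-J}U(y)$. Since $\Delta=\sum_{i<i'}(y_i\partial_{i'}-y_{i'}\partial_i)^2$, the operator $\Delta^{R/2}$ is a signed sum of at most $(2n(R+1))^R$ terms $y^{\alpha'}\partial^\alpha$ with $|\alpha|\le R$. Let $\phi_\ell$ be the component of degree $\ell$ of $\phi|_{\SS^q}$. As $R\le Cq$,
$$
\Bigl(\sum_\ell(1+\ell/\rho)^{2R}\|\phi_\ell\|_2^2\Bigr)^{1/2}\le2^R\bigl(\|\phi\|_2+\rho^{-R}\|\Delta^{R/2}\phi\|_2\bigr)\le q^{Cq}J^R2^{-J}\|P\|_2 .
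$$
This is at most $q^{-Aq}\|P\|_2$ if $J$ is a large constant multiple of $q^2$. The series $\sum\phi_\ell$ converges uniformly, and $|\int\phi_\ell\,d\mu|\le\|\phi_\ell\|_2d_\ell^{1/2}|\hat\mu_\ell|$. The required estimate follows by the Cauchy--Schwarz inequality.

The degree of $SP$ on a cube is at most $J+n(R+1)\le q^C$. The cubes meeting $\SS^q$ lie in a shell of thickness $2\xi\sqrt n$, so there are at most $C^q\xi^{-q}\le q^{Cq}\rho^q$ of them.
\end{proof}

\begin{lemma}\label{lem:count}
Let $A\ge1$, $r>0$, $M\ge N$ and $\rho=M^{1/q}$. Let $\Psi$ map $\SS^q$ into a Euclidean space, and suppose that $\zeta\cdot\Psi\in\Pi_{q^A\rho}$ and $\|\zeta\cdot\Psi\|_2\le q^{Aq}r$ for every unit vector $\zeta$. Let $\nu_1,\dots,\nu_T$ be $N$-atomic signed measures with
$$
|\nu_a|_\rho\le q^A,\qquad\Bigl|\int\Psi\,d\nu_a\Bigr|\le q^Ar,\qquad\Bigl|\int\Psi\,d(\nu_a-\nu_b)\Bigr|\ge r/2\quad(a\ne b).
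$$
Then $\log T\le CN\bigl(q\log q+\log(M/N)\bigr)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:spline}, with $3A+2$ in place of $A$, to the components of $\Psi$. The points $x_a=\int S\Psi\,d\nu_a$ differ from $\int\Psi\,d\nu_a$ by at most $r/8$. So $|x_a|\le2q^Ar$ and $|x_a-x_b|\ge r/4$. The angle between the vectors $(x_a,q^Ar)$ and $(x_b,q^Ar)$ is then at least $cq^{-A}$, and a uniformly random hyperplane through the origin separates them with probability at least $cq^{-A}$. Put $v=N(q+2)$. By the union bound, there are $h$ affine functions, with $v\le h\le q^C\max(v,\log T)$, that do not vanish at any $x_a$ and give these points distinct sign vectors.

The atoms of $\nu_a$ lie in a multiset of $N$ cubes meeting $\SS^q$. There are at most $(q^{Cq}M/N)^N$ such multisets. Once the multiset is fixed and ordered, each of our affine functions of $\int S\Psi\,d\nu$ is a polynomial of degree at most $q^C$ in the $v$ coefficients and coordinates describing $\nu$. Warren's theorem gives
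$$
T\le(q^{Cq}M/N)^N\bigl(q^C\max(1,v^{-1}\log T)\bigr)^v .
$$
Take logarithms and use $\log\max(1,x)\le x/2$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:pfmain}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1. Rounding.} We show that for every $\tau$ and $n$ there is a $5n$-atomic $\nu$ with
\begin{equation}\label{eq:round}
\|\nu\|_{TV}\le\|\tau\|_{TV},\qquad\|\tau-\nu\|_K^2\le3\|\tau\|_{TV}^2W(n)/n .
\end{equation}
By scaling and the uniform continuity of $\Phi$, it suffices to prove this with the constant $2$ for finitely supported $\tau$ of norm $1$. Repeating points if necessary, write $\tau=n^{-1}\sum s_ix_i^0\delta_{y_i}$ with $s_i=\pm1$, $0\le x_i^0\le1$ and $\sum x_i^0=n$. Put $\nu_x=n^{-1}\sum s_ix_i\delta_{y_i}$. Let $x$ maximize
$$
F(x)=2W(n)|x|^2-n^2\|\nu_x-\tau\|_{K_n}^2
$$
over all $x$ such that $0\le x_i\le1$, $\sum x_i=n$, and $\nu_x-\tau$ annihilates $f_1,\dots,f_n$.

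Let $I=\{i:0<x_i<1\}$, and suppose that $|I|>2n+2$. The directions supported on $I$ that preserve the $n+1$ linear constraints form a space of dimension greater than $|I|/2$. The nonnegative quadratic form $\zeta\mapsto n^2\|\nu_\zeta\|_{K_n}^2$ has trace at most $W(n)|I|$ on $\RR^I$. It is therefore less than $2W(n)$ at some unit vector of that space. Along this vector $F$ is strictly convex, contrary to maximality. Hence $|I|\le2n+2$. At most $n$ coordinates equal $1$, so $\nu_x$ is $5n$-atomic. Finally, $F(x)\ge F(x^0)\ge0$ and $|x|^2\le n$ give $\|\nu_x-\tau\|_K^2\le2W(n)/n$.

\emph{Step 2. Correction.} For every $\mu$ and $\epsilon>0$ there is a measure $\lambda$ with
\begin{equation}\label{eq:correct}
\|K(\mu-\lambda)\|_\YY\le\epsilon,\qquad\|\lambda\|_{TV}\le\|\mu\|_K^2/\epsilon .
\end{equation}
Start from $\lambda=0$ and put $s=\epsilon/W(1)$. While $|K(\mu-\lambda)(y)|>\epsilon$ at some $y$, add $\pm s\delta_y$ to $\lambda$, with the sign of that value. Each step decreases $\|\mu-\lambda\|_K^2$ by at least $2s\epsilon-s^2W(1)=s\epsilon$. The process stops after at most $\|\mu\|_K^2/(s\epsilon)$ steps, which proves \eqref{eq:correct}.

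\emph{Step 3. Iteration.} The correction may have many atoms, but its mass is small, so we round it again. If $N<10$, the zero network suffices. Otherwise choose $n=2^J$ with $10n\le N<20n$, and put
$$
\theta=\frac1{4D},\qquad n_i=2^{-i}n,\qquad\epsilon_i=\frac{3\cdot2^{-i}}{\theta\eta}\,\frac{W(n)}n,\qquad i=0,\dots,J.
$$
Let $\tau_0=\tau$. Given $\tau_i$ with $\|\tau_i\|_{TV}\le\theta^i$, apply \eqref{eq:round} with $n_i$ to get $\nu_i$. Then apply \eqref{eq:correct} to $\tau_i-\nu_i$ and $\epsilon_i$ to get $\tau_{i+1}$. Since $W(n_i)/n_i\le(2D)^iW(n)/n$, we have $\|\tau_{i+1}\|_{TV}\le\eta\theta^{i+1}$. The measure $\nu=\sum_{i=0}^J\nu_i$ is $10n$-atomic, $\|\nu\|_{TV}\le1+\eta$, and
$$
\|K(\tau-\nu)\|_\YY\le\sum_{i=0}^J\epsilon_i+\theta^{J+1}W(1)\le\frac{25D}\eta\,\frac{W(n)}n .
$$
As $W(n)/n\le20D^5W(N)/N$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:bernstein}}

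Put $\epsilon=\|K\mu\|_{\SS^q}$, $H(L)=\sum_{\ell<L}a_\ell|\hat\mu_\ell|^2$, and $X=\sup_{L\ge1}L^{-2\gamma}H(L)$. Note that $X\le\|\mu\|_K^2<\infty$. Fix $L\ge1$, and let $s=3qL^2$.

\emph{Step 1. The mass of a smoothed network.} Let $\varphi$ be the centered Gaussian density on $\RR^{q+1}$ with covariance $(2s)^{-1}I$, and let $\psi_y=\varphi(\cdot-y)^{1/2}$. For $x,y\in\SS^q$ we have $\langle\psi_x,\psi_y\rangle^2=e^{-s(1-x\cdot y)}$. The self-adjoint operator $\int\psi_y\otimes\psi_y\,d\mu(y)$ on $L^2(\RR^{q+1})$ has rank at most $n$. Let $t_i$ be its nonzero eigenvalues and $u_i$ its orthonormal eigenfunctions. The diagonal of its kernel is $\mu*\varphi=\sum t_iu_i^2$. Writing $e^{-s(1-t)}=\sum g_\ell P_\ell(t)$, we obtain
\begin{equation}\label{eq:trace}
\|\mu*\varphi\|_{L^1(\RR^{q+1})}^2\le\Bigl(\sum_i|t_i|\Bigr)^2\le n\sum_it_i^2=n\sum_\ell g_\ell|\hat\mu_\ell|^2 .
\end{equation}

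\emph{Step 2. A test measure.} Let $\lambda$ be the image of $(\mu*\varphi)\,dx$ under $x\mapsto x/|x|$. Then $\hat\lambda_\ell=v_\ell\hat\mu_\ell$, where $v_\ell=\EE P_\ell(y\cdot Z/|Z|)$, $y\in\SS^q$, and $Z$ has density $\varphi(\cdot-y)$. The density of $Z/|Z|$ is a positive mixture of the functions $e^{a\,x\cdot y}$, $a>0$, so $v_\ell\ge0$. Moreover,
$$
\EE(1-y\cdot Z/|Z|)\le2\EE|Z-y|^2=(q+1)/s .
$$
By \eqref{eq:der}, $v_\ell\ge1-L^2(q+1)/s\ge1/2$ for $\ell<L$. With \eqref{eq:trace}, this gives
\begin{equation}\label{eq:test}
\tfrac12H(L)\le\int K\mu\,d\lambda\le\epsilon\Bigl(n\sum_\ell g_\ell|\hat\mu_\ell|^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 3. Upper bound of $g_\ell$.} Fix an integer $p>2\gamma$. We have $g_\ell\ge0$, $\sum g_\ell=1$ and $\sum g_\ell P_\ell^{(p)}(1)=s^p$. By \eqref{eq:der}, $P_\ell^{(p)}(1)\ge c((\ell+1)^2/q)^p$ for $\ell\ge p$. Hence $\sum g_\ell(\ell+1)^{2p}\le q^CL^{2p}$.

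The ratio $g_\ell/d_\ell$ is proportional to the modified Bessel function $I_{\ell+(q-1)/2}(s)$, which decreases with its order \cite[\S10.37]{NIST}. There are at least $(\ell+1)/q$ integers $i$ with $(1-1/q)(\ell+1)\le i+1\le\ell+1$. For these, \eqref{eq:dl} gives $d_\ell/d_i\le2\bigl(\frac{\ell+1}{i+1}\bigr)^{q-1}\le2e$, and so $g_\ell\le2eg_i$. Averaging over them, we find
$$
g_\ell\le\frac{q^C}{\ell+1}\min\Bigl\{1,\Bigl(\frac L{\ell+1}\Bigr)^{2p}\Bigr\}.
$$

\emph{Step 4. Conclusion.} Split the degrees into the ranges $\ell+1\le L$ and $2^{i-1}L<\ell+1\le2^iL$, $i\ge1$. By Step 3 and \eqref{eq:al},
$$
\sum_\ell g_\ell|\hat\mu_\ell|^2\le q^C\sum_{i\ge0}2^{-2pi}(2^iL)^{2\gamma}H(2^iL)\le q^CL^{4\gamma}X .
$$
Now \eqref{eq:test} gives $L^{-2\gamma}H(L)\le q^C\epsilon\sqrt{nX}$ for every $L\ge1$. Taking the supremum, we conclude that $X\le q^{C}n\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

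By Lemma~\ref{lem:m}, there is an even $j>\gamma$ with $j\le Cm(N)$ and $\int(x\cdot y)^jd\sigma(y)\le1/(4N)$. Averaging over independent uniform points, we find $z_1,\dots,z_{4N}$ with $\sum_{i\ne i'}(z_i\cdot z_{i'})^j\le4N$. Lemma~\ref{lem:rank} applies to each kernel $K_0=(x\cdot y)^u$ with $2j\le u<3j$. By Lemma~\ref{lem:coef} and \eqref{eq:energy}, if $\nu$ is $N$-atomic and $\|\nu\|_{TV}\le B$, then
$$
\frac1{36N}\le\|\tau-\nu\|^2_{K_j^\sharp}\le Cj^\gamma\|\tau-\nu\|_K^2\le Cj^\gamma(1+B)\|K(\tau-\nu)\|_{\SS^q}.
$$
This is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $M\ge N$ be an integer, to be chosen in the last step. No constant before that step depends on $M$. Write $\kappa=\kappa(N)$ and $\rho=M^{1/q}$.

\emph{Step 1. Choice of scales.} By Lemma~\ref{lem:m}, there is an even $j>\gamma$ with $j\asymp m(M)$ such that
\begin{equation}\label{eq:j}
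\int(x\cdot y)^jd\sigma(y)\le\frac1{8M},\qquad\frac{3\rho^2}j\le\frac{2^{-32}}{\kappa+1},\qquad j\le Cq\rho^2 .
\end{equation}
Let $e_\ell$ be as in \eqref{eq:sharp}. Then $e_\ell\le d_\ell/M$ by \eqref{eq:j}, and $\sum e_\ell\ell^2/q\le6j$ by \eqref{eq:der}. For $0<\delta<1/2$, let $\mathcal I=\{\ell:\delta\rho\le\ell\le q\rho/\delta\}$. Using \eqref{eq:dl}, we get
$$
\sum_{\ell\ge1,\ \ell\notin\mathcal I}e_\ell\le(2\delta)^q+\frac{6j\delta^2}{q\rho^2}\le C\delta^2 .
$$
Fix the constant $\delta$ so that this is at most $1/(12\cdot256)$. Fix an integer $p>2\gamma$, and put
$$
w_\ell=\bigl(1-e^{-\ell/(\delta\rho)}\bigr)^pe^{-\delta\ell/(q\rho)},\qquad[\mu,\lambda]=\sum_\ell w_\ell a_\ell\,\hat\mu_\ell\cdot\hat\lambda_\ell .
$$
Then $w_0=0$, $0\le w_\ell\le1$, and $w_\ell\ge c$ on $\mathcal I$. By \eqref{eq:al}, $\sum w_\ell a_\ell\le q^C\rho^{-2\gamma}$. The sequence $w_\ell$ is a combination of Poisson multipliers whose coefficients have absolute sum $2^p$. Hence
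\begin{equation}\label{eq:pair}
|[\mu,\lambda]|\le2^p\|K\mu\|_{\SS^q}\|\lambda\|_{TV}.
\end{equation}

\emph{Step 2. Many separated targets.} Let $z_1,\dots,z_M$ be independent uniform points, and $\tau=M^{-1}\sum\delta_{z_i}$. Then $\EE|\hat\tau_\ell|^2=1/M$ for $\ell\ge1$. Call the configuration, and $\tau$, \emph{good} if the following hold:
\begin{itemize}
\item[(i)] the set $I$ of indices $i$ with $\sum_{i'\ne i}(z_i\cdot z_{i'})^j\le1$ has at least $M/2$ elements;
\item[(ii)] $\sum_{\ell\ge1,\,\ell\notin\mathcal I}e_\ell|\hat\tau_\ell|^2\le1/(256M)$;
\item[(iii)] $[\tau,\tau]\le12M^{-1}\sum w_\ell a_\ell$;
\item[(iv)] $|\tau|_\rho\le6$.
\end{itemize}
By \eqref{eq:j}, each index lies outside $I$ with probability at most $1/8$, so (i) fails with probability at most $1/4$. By \eqref{eq:dl} and $\ell+1\le\rho(1+\ell/\rho)$, we have $\EE|\tau|_\rho^2\le1+2\rho^{-1}\sum_{\ell\ge1}(1+\ell/\rho)^{-2}\le3$. By Markov's inequality, each of (ii)--(iv) fails with probability at most $1/12$. Thus $\tau$ is good with probability at least $1/2$.

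For good $\tau$, let $U_\tau=\{y\in\SS^q:\max_i(z_i\cdot y)^{2j}\ge1/16\}$. Suppose that $\tau'$ is also good and that $\tau'(U_\tau)\le1/16$. Fix $u\ge2j$, and put $F(y)=\sum_{i\in I}(z_i\cdot y)^{2u}$. By (i), the Gram matrix of the tensors $z_i^{\otimes j}$, $i\in I$, has norm at most $2$. So $\sum_{i\in I}(z_i\cdot y)^{2j}\le2$ on $\SS^q$. Hence $F\le2$ everywhere and $F\le1/8$ off $U_\tau$, which gives
$$
\int F\,d(\tau-\tau')\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .
$$
On the other hand, $F(y)=\langle\sum_{i\in I}z_i^{\otimes2u},y^{\otimes2u}\rangle$, and the first tensor has squared norm at most $2M$. By the Cauchy--Schwarz inequality, the energy of $\tau-\tau'$ for the kernel $(x\cdot y)^{2u}$ is at least $1/(32M)$. Averaging over $2j\le u<3j$, and using (ii) and $\hat\tau_0=\hat\tau'_0$, we get $\sum_{\ell\in\mathcal I}e_\ell|\hat\tau_\ell-\hat\tau'_\ell|^2\ge1/(64M)$. By Lemma~\ref{lem:coef}, there is a constant $c_1>0$ such that
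\begin{equation}\label{eq:sep}
\sum_{\ell\in\mathcal I}w_\ell a_\ell|\hat\tau_\ell-\hat\tau'_\ell|^2\ge r^2,\qquad\text{where}\quad r^2=c_1m(M)^{-\gamma}M^{-1}.
\end{equation}
By Lemma~\ref{lem:m}(a),
\begin{equation}\label{eq:r}
q^{-C}\rho^{-q-2\gamma}\le r^2\le C\rho^{-q-2\gamma}.
\end{equation}
In particular, (iii) implies $[\tau,\tau]\le q^Cr^2$.

The set $U_\tau$ is covered by the caps of Euclidean radius $\sqrt{3/j}$ about the points $\pm z_i$. A cap of Euclidean radius $t\le1$ has measure at most $t^q/2$. So $\sigma(U_\tau)\le(3\rho^2/j)^{q/2}$. By \eqref{eq:j}, an independent $\tau'$ has $\tau'(U_\tau)>1/16$ with probability at most
$$
2^M\sigma(U_\tau)^{M/16}\le\tfrac12(\kappa+1)^{-qM/32}.
$$
Choosing measures one at a time, we obtain good $\tau_1,\dots,\tau_T$, any two of which satisfy \eqref{eq:sep}, with
\begin{equation}\label{eq:T}
\log T\ge\frac{qM}{32}\log(\kappa+1).
\end{equation}

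\emph{Step 3. Accurate networks are also separated.} Let $\epsilon=2^{-p-4}r^2$. Suppose that for every $a$ there is an $N$-atomic $\nu_a$ such that $\mu_a=\tau_a-\nu_a$ satisfies $\|K\mu_a\|_{\SS^q}\le\epsilon$. Each $\mu=\mu_a$ is $2M$-atomic. Theorem~\ref{thm:bernstein} and \eqref{eq:r} therefore give
\begin{equation}\label{eq:apriori}
\sum_{\ell<L}a_\ell|\hat\mu_\ell|^2\le q^C(L/\rho)^{2\gamma}r^2,\qquad L\ge1.
\end{equation}
For $\Theta\ge q/\delta$, let $\mathcal J=\{\ell:\rho/\Theta\le\ell\le\rho\Theta\}\supset\mathcal I$. If $\ell<\rho/\Theta$, then $w_\ell\le1/(\delta\Theta)$. If $\ell>\rho\Theta$, we use $w_\ell\le q^C(\rho/\ell)^{2\gamma+1}$ and sum over dyadic ranges. From \eqref{eq:apriori} we obtain, with $C$ independent of $\Theta$,
\begin{equation}\label{eq:off}
\sum_{\ell\notin\mathcal J}w_\ell a_\ell|\hat\mu_\ell|^2\le q^Cr^2/\Theta .
\end{equation}
Define
$$
\Psi(y)=\bigl((w_\ell a_\ell/d_\ell)^{1/2}Y_{\ell,i}(y)\bigr)_{\ell\in\mathcal J,\ 1\le i\le d_\ell},\qquad\Psi\mu=\int\Psi\,d\mu .
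$$
Thus $\Psi\mu\cdot\Psi\lambda$ is the part of $[\mu,\lambda]$ with $\ell\in\mathcal J$. Let $a\ne b$ and $\lambda=\tau_a-\tau_b$, so that $[\lambda,\lambda]\le q^Cr^2$. By \eqref{eq:pair}, \eqref{eq:off} and the Cauchy--Schwarz inequality,
$$
|\Psi(\mu_a-\mu_b)\cdot\Psi\lambda|\le2^{p+2}\epsilon+q^C\Theta^{-1/2}r^2 .
$$
Fix $\Theta$ to be a large constant power of $q$, so that the right side is at most $r^2/2$. Since $|\Psi\lambda|\ge r$ by \eqref{eq:sep}, projection on the direction of $\Psi\lambda$ gives
$$
|\Psi\nu_a-\Psi\nu_b|\ge|\Psi\lambda|-\frac{r^2}{2|\Psi\lambda|}\ge\frac r2 .
$$

\emph{Step 4. Counting.} We check the other hypotheses of Lemma~\ref{lem:count}. The components of $\Psi$ lie in $\Pi_{\rho\Theta}$. By (iii) and \eqref{eq:apriori}, $|\Psi\nu_a|\le q^Cr$. By \eqref{eq:dl}, \eqref{eq:al} and \eqref{eq:r}, every unit vector $\zeta$ satisfies
$$
\|\zeta\cdot\Psi\|_2^2\le\max_{\ell\in\mathcal J}a_\ell/d_\ell\le q^{Cq}\rho^{-q-2\gamma}\le q^{Cq}r^2 .
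$$
Finally, $d_\ell/a_\ell\le C(\ell+1)^{q+2\gamma}\le C\rho^{q+2\gamma}(1+\ell/\rho)^R$. Hence $|\mu_a|_\rho\le C\rho^{q+2\gamma}\|K\mu_a\|_2\le C$, and $|\nu_a|_\rho\le C$ by (iv). Lemma~\ref{lem:count} now applies with a constant $A$. Together with \eqref{eq:T}, it gives
$$
\frac MN\,q\log(\kappa+1)\le C\Bigl(q\log q+\log\frac MN\Bigr).
$$
This is false for $M=\lceil C_1N\log(q+1)/\log(\kappa+1)\rceil$ if the constant $C_1$ is large. For this $M$, some $\tau_a$ therefore satisfies $\|K(\tau_a-\nu)\|_{\SS^q}>\epsilon$ for all $N$-atomic $\nu$. Since $M\le CqN$, Lemma~\ref{lem:m}(b) gives $m(M)\le Cm(N)$. Thus $\epsilon\ge c\,m(N)^{-\gamma}/M$, as required. \qed

\section{Proof of theorems in Section~\ref{sec:examples}}\label{sec:pfex}

\subsection{Proof of Theorem~\ref{thm:zonal}}

\emph{Step 1. Reduction to $Q=q$.} The values of $G\mu$ on $\SS^Q$ are values of $u(x)=\int(1-x\cdot y)^\gamma d\mu(y)$ on the closed unit ball of $\RR^{q+1}$. In the open ball, direct differentiation gives
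$$
\sum_{i,i'}(\delta_{ii'}-x_ix_{i'})\partial_i\partial_{i'}u+2(\gamma-1)\,x\cdot\nabla u=\gamma(\gamma-1)u .
$$
The solution $u_0$ corresponding to $\mu=\sigma$ satisfies $1/2\le u_0\le2^\gamma$. The quotient $u/u_0$ is continuous on the closed ball. It solves a locally uniformly elliptic equation with smooth coefficients and no term of order zero. By the strong maximum principle \cite[Theorem 3.5]{GT}, its extreme values are attained on the boundary. Hence
$$
\|G\mu\|_{\SS^q}\le\|G\mu\|_{\SS^Q}\le2^{\gamma+1}\|G\mu\|_{\SS^q}.
$$

\emph{Step 2. Removal of the signs.} By Lemma~\ref{lem:coef}, the sequence $\operatorname{sign}b_\ell$ is independent of $q$ and eventually constant. The sequences $(s^\ell)_{\ell\ge0}$, $0<s<1$, span a dense subspace of $c_0$, because a power series that vanishes on $(0,1)$ is zero. Hence there is a finite combination $\omega_\ell$ of Poisson multipliers, depending only on $\gamma$, with $|\omega_\ell-\operatorname{sign}b_\ell|\le1/2$ for all $\ell$. The kernels
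$$
K^-=\sum_\ell b_\ell\omega_\ell P_\ell,\qquad K^+=\sum_\ell(b_\ell/\omega_\ell)P_\ell
$$
lie in $\mathcal K(\gamma,\Lambda)$ with $\Lambda$ depending only on $\gamma$. Since Poisson operators are contractions, $c\|K^-\mu\|_{\SS^q}\le\|G\mu\|_{\SS^q}\le C\|K^+\mu\|_{\SS^q}$. The lower bounds in \eqref{eq:zon1} and \eqref{eq:zon2} follow from Theorem~\ref{thm:lower} for $K^-$ and Lemma~\ref{lem:m}(a).

\emph{Step 3. The tails of $K^+$.} Given $n$, put $k'=k(\lceil n/2\rceil)$. Then $\dim\Pi_{k'-1}\le n$. By Lemma~\ref{lem:m}(b),
\begin{equation}\label{eq:tail}
\sum_{\ell\ge k'}\beta_\ell\le C\bigl(k'(1+k'/q)\bigr)^{-\gamma}\le Cm(n)^{-\gamma}.
\end{equation}
Let the $f_i$ span $\Pi_{k'-1}$, and let $K_n$ be the part of $K^+$ with $\ell\ge k'$. This shows that $K^+$ has tails $W(n)=Cm(n)^{-\gamma}$. Theorem~\ref{thm:upper}, with $D=16^\gamma$, gives the upper bounds. Finally, \eqref{eq:headline} follows because $\kappa\asymp q$ for $N\ge2^q$. \qed

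\subsection{Proof of Theorem~\ref{thm:laplace}}

With $d\omega(s)=(2\sqrt\pi)^{-1}s^{-3/2}ds$, we have the classical formulas
\begin{equation}\label{eq:mix}
e^{-t}=\int_0^\infty e^{-st^2}e^{-1/(4s)}d\omega(s),\qquad t=\int_0^\infty(1-e^{-st^2})\,d\omega(s),\qquad t\ge0 .
\end{equation}

\emph{Step 1. The upper bound.} Gaussian kernels are positive definite. So \eqref{eq:mix} shows that $G$ is positive definite, and that $\|\mu\|_G^2\le-\iint|x-y|\,d\mu\,d\mu$ if $\mu$ annihilates constants. Put $\tilde x=(2x,1-|x|^2)/(1+|x|^2)\in\SS^q$ and $w(x)=2^{-1/4}(1+|x|^2)^{1/2}$. Then
$$
|x-y|=w(x)w(y)(1-\tilde x\cdot\tilde y)^{1/2}.
$$
For $n\ge2$, let $k'=k(\lceil(n-1)/2\rceil)$. Let the $f_i$ span the constants and the functions $w(x)P(\tilde x)$, $P\in\Pi_{k'-1}$. With the coefficients $b_\ell$ of Lemma~\ref{lem:coef} for $\gamma=1/2$, take
$$
K_n(x,y)=w(x)w(y)\sum_{\ell\ge k'}|b_\ell|P_\ell(\tilde x\cdot\tilde y).
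$$
For $n=1$, take $K_1=G$. By \eqref{eq:tail} and Lemma~\ref{lem:m}(b), $G$ has tails $Cm(n)^{-1/2}$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:m}(a) give the upper bound.

\emph{Step 2. The lower bound if $N\ge2^q$ or $q=2$.} Here $\kappa\asymp q$. Let $s_0=q(4N)^{2/q}$. For independent uniform points $z,z'$ of $\BB^q$,
$$
\EE e^{-s_0|z-z'|^2}\le\Gamma(q/2+1)s_0^{-q/2}\le1/(4N).
$$
Hence one set of $4N$ points satisfies the hypothesis of Lemma~\ref{lem:rank} for all the kernels $K_0=e^{-s|x-y|^2/2}$, $s\ge s_0$. By \eqref{eq:mix}, $\|\tau-\nu\|_G^2\ge cs_0^{-1/2}/N$ for every $N$-atomic $\nu$. The claim follows from \eqref{eq:energy}.

\emph{Step 3. The lower bound if $N<2^q$ and $q\ge3$.} Here $k(N)=\kappa\le q$, and $\binom{q-1+\kappa}{q-1}\ge N/2$. Lemma~\ref{lem:m} in dimension $q-1$ provides an even $j\le C\kappa$ and unit vectors $z_1,\dots,z_{4N}\in\RR^q$ with $\sum_{i\ne i'}(z_i\cdot z_{i'})^j\le4N$. In the expansion
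$$
e^{-s|x-y|^2}=\sum_{u\ge0}e^{-2s}\frac{(2s)^u}{u!}\cdot e^{s(2-|x|^2-|y|^2)}(x\cdot y)^u,
$$
every term is positive definite. For even $u\ge j$, Lemma~\ref{lem:rank} applies to $K_0=e^{s(2-|x|^2-|y|^2)/2}(x\cdot y)^{u/2}$. The Poisson weights of these $u$ sum to at least $1/4$ when $s\ge Cj$. By \eqref{eq:mix}, $\|\tau-\nu\|_G^2\ge c\kappa^{-1/2}/N$ for every $N$-atomic $\nu$, and \eqref{eq:energy} completes the proof. \qed

\end{document}
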